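\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FI}{\mathcal{F}(I)}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Duality for real-valued coercive robust sums\\
and copies of $c_0$ and $\ell_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far one can dispense with qualification conditions in the duality
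between the minimization of a robust sum and its optimistic dual. Consider the
families of non-negative continuous convex functions whose sum is real-valued
and coercive. We prove that all such families, on all closed subspaces of a
Banach space $X$, have zero duality gap if and only if $X$ contains no
isomorphic copy of $c_0$ or of $\ell_p$, $1\le p<\infty$. Thus they can have a
gap on $\ell_2$, but not on Tsirelson's space. We show that they cannot have one
on $\ell_\infty$ either. If the sum is not required to be coercive, or not
required to be real-valued, a gap occurs on every infinite-dimensional Banach
space. For real-valued sums with a coercive finite partial sum, the spaces
without gaps are those with no complemented copy of $\ell_1$. We also give the
sharp bound on the gap of a family of continuous convex functions that are
bounded below and whose positive parts have no gap.
\end{abstract}

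\noindent\textbf{Keywords} Robust sum $\cdot$ Optimistic dual $\cdot$ Zero
duality gap $\cdot$ Coercivity $\cdot$ Orlicz sequence space $\cdot$ Tsirelson
space

\medskip
\noindent\textbf{Mathematics Subject Classification} 90C46 $\cdot$ 49N15 $\cdot$
46N10 $\cdot$ 46B03

\section{Introduction}

Let $X$ be a real Banach space, let $I$ be an infinite set, and let $\FI$ consist
of the non-empty finite subsets of $I$. For a family $(f_i)_{i\in I}$ of
continuous convex functions from $X$ to $\R$, put
\[
f_J:=\sum_{i\in J}f_i\quad(J\in\FI),\qquad f:=\sup_{J\in\FI}f_J .
\]
Dinh, Goberna and Volle \cite{DGV1} call $f$ the \emph{robust sum} of the family.
For $x^*\in X^*$ they pair the problem
\[
(\mathrm{RP}_{x^*})\qquad \inf_{x\in X}\,[f(x)-\la x^*,x\ra]
\]
with its \emph{optimistic dual}
\[
(\mathrm{RD}_{x^*})\qquad
\sup\Big\{-\sum_{i\in J}f_i^*(x_i^*):\ J\in\FI,\ \sum_{i\in J}x_i^*=x^*\Big\}.
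\]
The family has \emph{zero duality gap at $x^*$} if the two values agree, and
\emph{stable zero duality gap} if they agree for all $x^*$. When $x^*$ is not
mentioned, it is $0$. Since the $f_i$ are continuous,
\begin{equation}\label{value}
\sup(\mathrm{RD}_{x^*})=\sup_{J\in\FI}\ \inf_X\,(f_J-x^*),
\end{equation}
so the question is whether the finite subproblems recover the optimal value.

We call the family \emph{admissible} if its members are continuous, convex and
non-negative, and $f$ is finite somewhere. In that case $f=\sum_{i\in I}f_i$. A
function $h$ is \emph{coercive} if $h(x)\to+\infty$ as $\|x\|\to\infty$, and
\emph{supercoercive} if $h(x)/\|x\|\to+\infty$.

The results of \cite{DGV1} are motivated by infinite least squares problems. Here
is one on $\ell_2$:
\begin{equation}\label{LS}
f(x)=\Big(1-\sum_{k\ge1}2^{-k}x_k\Big)^2+x_1^2+x_2^2+\cdots .
\end{equation}
This function is real-valued, smooth and strongly convex, and its minimum is
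positive. However, each finite partial sum vanishes somewhere, so the dual value
is $0$. One might conclude that, in infinite dimension, regularity of the sum can
never replace a qualification condition on the family.

Our purpose is to show that this conclusion is false, and to identify the
obstruction. By Theorem \ref{main}, \emph{all admissible families with
real-valued coercive sum, on all closed subspaces of $X$, have zero duality gap
if and only if $X$ contains no copy of $c_0$ or of $\ell_p$, $1\le p<\infty$.}
Here and below, a copy is a closed subspace isomorphic to the given space.
Infinite-dimensional spaces without such copies were constructed by Tsirelson
\cite{Ts}, and uniformly convex ones by Figiel and Johnson \cite{FJ}. The main
step is to build an Orlicz sequence space inside $X$ from any such family that
has a gap.

The table places this result among its neighbours. Each entry is a necessary and
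sufficient condition on $X$ for all admissible families of the given type to have
zero duality gap. The entry marked $\dagger$ concerns families on all closed
subspaces of $X$, and the others concern families on $X$.

\begin{center}\small
\begin{tabular}{l|l|l}
 & $f$ real-valued & $f$ finite somewhere\\ \hline
some $f_J$ coercive & no complemented copy of $\ell_1$ & $X$ reflexive\\
$f$ coercive & no copy of $c_0$ or of any $\ell_p$ ${}^\dagger$ & $\dim X<\infty$\\
no coercivity assumed & $\dim X<\infty$ & $\dim X\le1$
\end{tabular}
\end{center}

\noindent The subspaces are needed in the marked entry, because these families
have no gap on $\ell_\infty$ (Corollary \ref{CK}). For a single space we obtain
an exact criterion in terms of convex functions (Theorem \ref{crit}), but we do
not claim a general one in linear terms.

The criteria for zero duality gap in \cite[Theorems 4.1, 4.2 and 7.1]{DGV1}
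compare multifunctions built from the family, and have to be verified for each
family. The closest sufficient condition that we know is
\cite[Theorem 3.2]{DGV2}, which assumes that the dual value function is
Mackey-quasicontinuous. For a real-valued sum this is possible only in a
reflexive space. That theorem and \cite[Corollary 3.3]{DGV2} contain the
sufficiency in the two upper right entries of the table, which we include for
comparison. Series of convex functions are treated with weak$^*$ convergent series
of functionals in \cite{Zh,LN,VZ}. Norm convergence of the series of subgradients
is obtained in \cite[Theorem 10]{VZ}, following \cite{Zh}, when the series of
functions converges uniformly on an open set. Recent work uses uniform lower
semicontinuity, Slater conditions or summable weights \cite{HKL1,HKL2,CHL}. Our
main theorem makes none of these assumptions.

Some ideas come from elsewhere. The description of classes of Banach spaces by
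their convex functions is the subject of \cite[Chapter 8]{BV}. Lemma \ref{split}
is modelled on the Brezis--Lieb lemma \cite{BL}, and the passage from it to a
copy of $c_0$ or $\ell_p$ resembles Kalton's treatment of property (M) \cite{Ka}.
The joint use of the Grothendieck and Dunford--Pettis properties is familiar from
Lotz's theorem \cite{Lo}. The rounding in Section 7 is an argument of
Shapley--Folkman type, as in \cite{AE}.

Section 2 collects the classical results that we need. Section 3 treats families
with a coercive partial sum, and Section 4 describes the coercive sums that have
none. The main theorem is proved in Section 5. Sections 6 and 7 determine what is
lost without coercivity, real-valuedness or non-negativity.

\section{Some facts on convex functions and Banach spaces}

Interiors and closures refer to the norm topology. We write $t^+:=\max\{t,0\}$,
$t^-:=(-t)^+$ and $[h\le c]:=\{x:h(x)\le c\}$. The following facts can be found
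in \cite{BV,Za}.

\begin{itemize}
\item[(C1)] A proper convex function that is bounded above on a non-empty open
set is continuous on the interior of its domain. So is a proper lower
semicontinuous (lsc) convex function on a Banach space.
\item[(C2)] A proper lsc convex function $h$ is coercive if and only if
$[h\le c]$ is bounded for some real $c>\inf h$. The function $h-x^*$ is coercive
if and only if $x^*\in\inte\dom h^*$.
\item[(C3)] If $h_1,\dots,h_m:X\to\R$ are continuous and convex, then each
continuous affine minorant of $\sum h_j$ is a sum of continuous affine functions
$a_j\le h_j$ (Moreau--Rockafellar).
\end{itemize}

Formula \eqref{value} follows from (C3). As in \cite{DGV1}, put
$\varphi(x^*):=-\sup(\mathrm{RD}_{x^*})$. Then
\[
f^*\le\varphi=\inf_{J\in\FI}(f_J)^*,
\]
and zero duality gap at $x^*$ means $\varphi(x^*)=f^*(x^*)$. For an admissible
family, $\varphi$ is the infimum of a decreasing net of convex functions, hence
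convex. If moreover $f$ is real-valued, the sum of any subfamily is continuous by
(C1). This applies to $f$ and to the remainders
\[
R_J:=\sum_{i\notin J}f_i=f-f_J,
\]
which are convex and decrease pointwise to $0$ as $J$ increases.

An \emph{Orlicz function} is a convex function $M:[0,\infty[\,\to[0,\infty[$ with
$M(0)=0$ and $M(t)\to\infty$ as $t\to\infty$. The space $h_M$ consists of the
sequences $a$ such that $\sum_kM(s|a_k|)<\infty$ for all $s>0$, with the norm
\[
\|a\|_M:=\inf\Big\{s>0:\sum_kM(|a_k|/s)\le1\Big\}.
\]
The unit vectors form a basis of $h_M$. If $M$ vanishes near $0$, then $h_M$ is
isomorphic to $c_0$. We use three classical theorems.

\begin{itemize}
\item[(B1)] If a sequence $(y_n^*)$ in $X^*$ satisfies $\inf_n\|y_n^*\|>0$ and
$\sum_n|\la y_n^*,x\ra|<\infty$ for all $x\in X$, then $X$ contains a
complemented copy of $\ell_1$ (\cite{BP}; see \cite[Section 2.e]{LT}).
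\item[(B2)] A weakly null sequence whose norms are bounded away from $0$ has a
basic subsequence $(d_n)$ \cite{BP}. In particular, there is $\kappa>0$ with
$\max_n|a_n|\le\kappa\|\sum_na_nd_n\|$ for all finitely supported $(a_n)$.
\item[(B3)] Every space $h_M$ contains a copy of $c_0$ or of some $\ell_p$,
$1\le p<\infty$ \cite[Theorem 4.a.9]{LT}.
\end{itemize}

\section{Duality with a coercive partial sum}

By \cite[Lemmas 7.1 and 7.2]{DGV1}, $f^*$ is the weak$^*$ lsc hull of $\varphi$
for every admissible family. We first ask when, for real-valued sums, the norm
topology can be used instead. The weak$^*$ part of the next lemma is a variant of
the sum rules of \cite{Zh,VZ}. We prove it because we need arbitrary index sets
and all points of $\dom f^*$.

\begin{lemma}\label{dec}
Suppose that $X$ contains no complemented copy of $\ell_1$. Let $(f_i)_{i\in I}$
be admissible with $f$ real-valued, and let $x^*\in\dom f^*$. There are
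$x_i^*\in X^*$ and $c_i\in\R$ such that $x_i^*+c_i\le f_i$ for all $i$, and
\[
\lim_{J\in\FI}\Big\|x^*-\sum_{i\in J}x_i^*\Big\|=0,\qquad
\sum_{i\in I}c_i=-f^*(x^*).
\]
Consequently, $f^*$ is the norm lsc hull of $\varphi$.
\end{lemma}

\begin{proof}
Put $b:=x^*-f^*(x^*)$, an affine minorant of $f$. Let $A_i$ be the set of affine
functions $a$ with $b-f\le a\le f_i$. It contains $0$, it is compact for pointwise
convergence, and its members are continuous by (C1). The sets
\[
K_J:=\Big\{(a_i)\in\prod_{i\in I}A_i:\ b\le\sum_{i\in J}a_i+R_J\Big\},
\qquad J\in\FI,
\]
are closed and decrease as $J$ increases.

They are also non-empty. Indeed, (C3) applied to $f=\sum_{i\in J}f_i+R_J$ gives
affine functions $a_i\le f_i$, $i\in J$, with $b-\sum_{i\in J}a_i\le R_J$. Then
$a_i\ge b-(f-f_i)\ge b-f$, and we may take $a_i:=0$ for $i\notin J$.

By compactness, some $(a_i)$ belongs to every $K_J$. For each $J$ we have
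\[
\sum_{i\in J}|f_i-a_i|=f_J-\sum_{i\in J}a_i\le f-b,
\]
so $\sum_{i\in I}|a_i(x)|<\infty$ for all $x$. Since $R_J\to0$ pointwise,
$b\le\sum_{i\in I}a_i\le f$. The non-negative affine function $\sum_{i\in I}a_i-b$
is constant, and this constant is $0$ because $\inf(f-b)=0$. Write
$a_i=x_i^*+c_i$. Then $\sum_ic_i=-f^*(x^*)$, and
$\sum_i\la x_i^*,x\ra=\la x^*,x\ra$ with absolute convergence for each $x$.

If the net $y_J^*:=\sum_{i\in J}x_i^*$ were not norm Cauchy, there would be
pairwise disjoint sets $L_n\in\FI$ with $\inf_n\|y_{L_n}^*\|>0$, contrary to (B1).
So $y_J^*\to x^*$ in norm. Finally,
$\varphi(y_J^*)\le-\sum_{i\in J}c_i\to f^*(x^*)$. As $f^*$ is an lsc minorant of
$\varphi$, the last assertion follows.
\end{proof}

\begin{lemma}\label{int}
Suppose that $X$ contains no complemented copy of $\ell_1$, and let $(f_i)$ be
admissible with $f$ real-valued. If $f_J-y^*$ is coercive for some $J\in\FI$ and
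$y^*\in X^*$, then $\varphi=f^*$ on $\inte\dom f^*$.
\end{lemma}

\begin{proof}
By (C2) and (C1), $\varphi\le(f_J)^*$ is bounded above near $y^*$. Hence $\varphi$
is continuous on the non-empty set $U:=\inte\dom\varphi$, and it agrees there with
its lsc hull $f^*$. Lemma \ref{dec} also gives
$\dom f^*\subset\overline{\dom\varphi}$. The interior of the latter set is $U$,
because $\dom\varphi$ is convex with non-empty interior.
\end{proof}

\begin{example}\label{exl1}
Let $X$ contain a complemented copy of $\ell_1$. There are a bounded operator
$Q:X\to\ell_1$, a number $\beta>0$ and vectors $u_k$ with $\|u_k\|\le\beta$ such
that $Qu_k$ is the $k$-th unit vector. Define
\[
f_0(x):=\Big|1-\sum_{k\ge1}(Qx)_k\Big|+\frac{\|x\|^2}{2\beta^2},\qquad
f_k(x):=|(Qx)_k|\quad(k\ge1).
\]
The sum $f$ is real-valued, $f_0$ is supercoercive, and $f\ge1$ by the triangle
inequality. On the other hand, $f_J(u_m)\le1/2$ for $m>\max J$. So the duality
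gap is at least $1/2$.
\end{example}

\begin{theorem}[Zero duality gap with a coercive partial sum]\label{l1}
The following conditions on $X$ are equivalent:\\
$(i)$ $X$ contains no complemented copy of $\ell_1$.\\
$(ii)$ For each admissible family with real-valued sum, $f^*$ is the norm lsc hull
of $\varphi$.\\
$(iii)$ Each admissible family with real-valued sum and a coercive partial sum
$f_J$ has zero duality gap.
\end{theorem}

\begin{proof}
$[(i)\Longrightarrow(ii)]$ is Lemma \ref{dec}. For $[(ii)\Longrightarrow(iii)]$,
note that $\varphi\le(f_J)^*$ is continuous at $0$ by (C2) and (C1). Example
\ref{exl1} gives $[(iii)\Longrightarrow(i)]$.
\end{proof}

\section{Coercive sums without coercive partial sums}

In this section $(f_i)_{i\in I}$ is an admissible family such that
\begin{equation}\label{bad}
f\text{ is real-valued and coercive, but no }f_J,\ J\in\FI,\text{ is coercive.}
\end{equation}
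Replacing $f_i$ by $(f_i-f_i(0))^+$ changes $f$ and each $f_J$ by at most $f(0)$,
and so preserves \eqref{bad}. We may therefore assume that $f_i(0)=0$ for all $i$.
All the $f_i$ are then non-decreasing along rays from the origin. Fix
$\delta,\Delta>0$ such that
\begin{equation}\label{radii}
\|x\|\le\delta\Longrightarrow f(x)<1,\qquad f(x)\le2\Longrightarrow\|x\|\le\Delta .
\end{equation}
We begin with vectors at which $f$ equals $1$ while each partial sum tends to $0$.

\begin{lemma}\label{escape}
There are vectors $d_n\in X$ and an increasing sequence $(J_n)$ in $\FI$, with
union $I_0$, such that for all $n\ge1$
\[
f(d_n)=1,\qquad f_{J_n}(nd_n)\le1,\qquad f_i(td_n)=0\quad(i\notin I_0,\ t\ge0).
\]
In particular $\delta\le\|d_n\|\le\Delta$. Moreover, for each $J\in\FI$ and all
sufficiently large $n$,
\begin{equation}\label{small}
f_J(td_n)\le t/n\qquad(0\le t\le n).
\end{equation}
\end{lemma}

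\begin{proof}
Take any $J_1$, and suppose that $J_n$ has been defined. By (C2), the convex set
$[f_{J_n}\le1]$ contains a vector $v$ with $\|v\|>n\Delta$. Then $f(v)>2$, so the
segment $[0,v]$ contains a point $d_n$ with $f(d_n)=1$. Since $\|d_n\|\le\Delta$,
the point $nd_n$ also lies in $[0,v]$, and $f_{J_n}(nd_n)\le1$.

As $f$ is real-valued, the set
\[
S_n:=\{i\in I:f_i(md_n)>0\text{ for some integer }m\ge1\}
\]
is at most countable. Fix an enumeration of it. Obtain $J_{n+1}$ by adding to
$J_n$ the first $n$ elements (or all of them, if there are fewer) of each of
$S_1,\dots,S_n$. Then $I_0$ contains every $S_n$, which gives the third property.

Given $J$, we have $J\cap I_0\subset J_n$ for large $n$. For such $n$ and
$0\le t\le n$, convexity gives $f_J(td_n)\le f_{J_n}(td_n)\le t/n$.
\end{proof}

\begin{lemma}\label{null}
If $X$ contains no complemented copy of $\ell_1$, then $(d_n)$ is weakly null.
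Moreover, there is a weak$^*$ null sequence $(z_n^*)$ with $\la z_n^*,d_n\ra=1$
for $n\ge2$.
\end{lemma}

\begin{proof}
Let $y^*\in\dom\varphi$, and choose $J$ with $(f_J)^*(y^*)<\infty$. For $t>0$,
\[
t\la y^*,d_n\ra\le(f_J)^*(y^*)+f_J(td_n).
\]
Divide by $t$, let $n\to\infty$ using \eqref{small}, and then let $t\to\infty$.
This gives $\limsup_n\la y^*,d_n\ra\le0$. By Lemma \ref{dec}, $\dom\varphi$ is
norm dense in $\dom f^*$. Since $(d_n)$ is bounded, the inequality extends to all
$y^*\in\dom f^*$. This set is a neighbourhood of $0$ by (C2), so $(d_n)$ is weakly
null.

The continuous convex functions $T_n:=\sum_{i\in I_0\setminus J_n}f_i$ tend to $0$
pointwise. They satisfy $T_n(0)=0$ and $T_n(d_n)=1-f_{J_n}(d_n)\ge1/2$ for
$n\ge2$. Take $y_n^*\in\partial T_n(d_n)$ and put $\gamma_n:=\la y_n^*,d_n\ra$.
The subgradient inequality gives $\gamma_n\ge1/2$ and
$\la y_n^*,x\ra\le T_n(x)+\gamma_n$ for all $x$. Thus $z_n^*:=y_n^*/\gamma_n$
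satisfies $\limsup_n\la z_n^*,x\ra\le1$ for all $x$. Applying this to all real
multiples of $x$, we get $\la z_n^*,x\ra\to0$.
\end{proof}

For the rest of the section, assume that $X$ contains no complemented copy of
$\ell_1$. The convex functions $\psi_n(t):=f(td_n)$ are non-decreasing on $[0,1]$,
with $\psi_n(0)=0$ and $\psi_n(1)=1$. For $s<1$ they are therefore Lipschitz on
$[0,s]$ with constant $1/(1-s)$. By Ascoli's theorem and (B2), we may pass to a
subsequence such that $(d_n)$ is basic and $\psi_n\to\psi$ uniformly on each
$[0,s]$, $s<1$. Estimate \eqref{small} remains valid. The limit $\psi$ is convex,
continuous and non-decreasing on $[0,1[$, it vanishes at $0$, and it is
$2$-Lipschitz on $[0,1/2]$.

The next lemma shows that $f$ is asymptotically additive along $(d_n)$. Its proof
uses the convexity of both $f_J$ and $f-f_J$, which distinguishes a sum from an
arbitrary increasing limit of convex functions.

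\begin{lemma}\label{split}
Let $K\subset X$ be compact and $\eta>0$. For all sufficiently large $n$ and all
$x\in K$,
\begin{align*}
f(x+td_n)&\le f(x)+\psi(t)+\eta &&(0\le t\le1/2),\\
f(x+td_n)&\ge f(x)+\psi(t^+)-\eta &&(|t|\le1/2).
\end{align*}
\end{lemma}

\begin{proof}
By compactness and the continuity of $f$ and $\psi$, it suffices to prove the
following along any subsequence. If $x_n\to x$, $t_n\to t$, $|t_n|\le1/2$ and
$w_n:=x_n+t_nd_n$, then
\begin{align}
\limsup_nf(w_n)&\le f(x)+\psi(t)\qquad\text{when all }t_n\ge0,\label{up}\\
\liminf_nf(w_n)&\ge f(x)+\psi(t^+).\label{low}
\end{align}
Fix $J\in\FI$ and $0<\theta<1/2$, and put $\lambda:=1-\theta$.

Let $t_n\ge0$. We write $w_n$ as a convex combination in two ways:
\[
w_n=\lambda\,\frac{x_n}{\lambda}+\theta\,\frac{t_nd_n}{\theta}
   =\theta\,\frac{x_n}{\theta}+\lambda\,\frac{t_nd_n}{\lambda}.
\]
Apply $f_J$ to the first and $R_J$ to the second. Both functions are convex and
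lie between $0$ and $f$, so
\[
f_J(w_n)\le f(x_n/\lambda)+f_J(d_n/\theta),\qquad
R_J(w_n)\le R_J(x_n/\theta)+\psi_n(t_n/\lambda).
\]
Since $t_n/\lambda\le1/(2\lambda)<1$, adding and using \eqref{small} gives
\[
\limsup_nf(w_n)\le f(x/\lambda)+R_J(x/\theta)+\psi(t/\lambda).
\]
Let $J$ increase, and then let $\theta\to0$. This proves \eqref{up}.

For \eqref{low}, Lemma \ref{null} shows that $w_n\to x$ weakly. Continuous convex
functions are weakly lsc, so $\liminf_nf(w_n)\ge f(x)$ and
$\liminf_nf_J(w_n)\ge f_J(x)$. This settles the case $t\le0$. If $t>0$, then
$t_n>0$ for large $n$, and the identity
$\lambda t_nd_n=\lambda w_n+\theta(-\lambda x_n/\theta)$ gives
\[
R_J(w_n)+R_J(-\lambda x_n/\theta)\ge R_J(\lambda t_nd_n)
=\psi_n(\lambda t_n)-f_J(\lambda t_nd_n).
\]
By \eqref{small}, the right-hand side tends to $\psi(\lambda t)$. Hence
\[
\liminf_nf(w_n)\ge f_J(x)+\psi(\lambda t)-R_J(-\lambda x/\theta).
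\]
Again let $J$ increase, and then let $\theta\to0$.
\end{proof}

\begin{proposition}[Orlicz subspace]\label{orlicz}
If $X$ contains no complemented copy of $\ell_1$ and some admissible family on $X$
satisfies \eqref{bad}, then $X$ contains a copy of $h_M$ for some Orlicz function
$M$.
\end{proposition}

\begin{proof}
Choose a subsequence $v_k=d_{n_k}$ inductively, applying Lemma \ref{split} at step
$k$ with
\[
K=\Big\{\sum_{j<k}a_jv_j:|a_j|\le1/2\Big\},\qquad\eta=2^{-k}.
\]
Adding the resulting inequalities, we obtain for finitely supported sequences $a$
\begin{align}
f\Big(\sum_ka_kv_k\Big)&\le\sum_k\psi(a_k)+1
 &&\text{if all }a_k\in[0,1/2],\label{U}\\
f\Big(\sum_ka_kv_k\Big)&\ge\sum_k\psi(a_k^+)-1
 &&\text{if all }|a_k|\le1/2.\label{L}
\end{align}
Define $M:=\psi$ on $[0,1/2]$ and $M(t):=\psi(1/2)+2t-1$ for $t\ge1/2$. Since
$\psi$ is $2$-Lipschitz on $[0,1/2]$, this is an Orlicz function, and $M(t)>1$ for
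$t>1$. Let $a$ be finitely supported and $x:=\sum_ka_kv_k$.

If $\|a\|_M\le1$, then $\sum_kM(|a_k|)\le1$ and all $|a_k|\le1$. By \eqref{U}, $f$
is at most $2$ at both $\frac12\sum_ka_k^+v_k$ and $\frac12\sum_ka_k^-v_k$. So
\eqref{radii} gives $\|x\|\le4\Delta$.

Conversely, let $\delta':=\min\{\delta,1/(2\kappa)\}$, with $\kappa$ as in (B2),
and suppose that $\|x\|\le\delta'$. Then all $|a_k|\le1/2$. Applying \eqref{L} to
$a$ and to $-a$, we get
\[
\sum_kM(|a_k|)\le f(x)+f(-x)+2\le4,
\]
and so $\|a\|_M\le4$ by convexity.

By homogeneity, $(\delta'/4)\|a\|_M\le\|\sum_ka_kv_k\|\le4\Delta\|a\|_M$ for all
finitely supported $a$. The closed linear span of $(v_k)$ is thus isomorphic to
$h_M$.
\end{proof}

\section{Duality for real-valued coercive sums}

\begin{definition}
A Banach space has \emph{property} (Z) if every admissible family on it whose sum
is real-valued and coercive has zero duality gap.
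\end{definition}

This property is invariant under isomorphisms.

\begin{example}\label{exorl}
On a direct sum $h_M\oplus W$, with elements $(a,w)$, the functions $\|w\|$ and
$M(|a_k|)$, $k\ge1$, form an admissible family that satisfies \eqref{bad}. Indeed,
the sum is finite by the definition of $h_M$, its level set at height $1$ is
bounded, and each partial sum vanishes on a line. The choice $M(t)=t$ gives
$h_M=\ell_1$.
\end{example}

\begin{theorem}[Characterization of property (Z)]\label{crit}
The following conditions on $X$ are equivalent:\\
$(i)$ $X$ has property {\rm(Z)}.\\
$(ii)$ Each admissible family with real-valued coercive sum has a coercive partial
sum $f_J$.\\
$(iii)$ Each admissible family with real-valued sum has zero duality gap at every
$x^*\in\inte\dom f^*$.
\end{theorem}

\begin{proof}
$[(i)\Longrightarrow(ii)]$ Suppose that some admissible family satisfies
\eqref{bad}, and normalize it as in Section 4. Take $(d_n)$ from Lemma
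\ref{escape}, which needs no assumption on $X$, and put $w_n:=\sqrt n\,d_n$. By
\eqref{small}, $f_J(w_n)\to0$ for every $J$. Since $(w_n)$ is unbounded, the
uniform boundedness principle gives $y^*$ with
$\limsup_n\la y^*,w_n\ra=+\infty$. Scale it so that $\|y^*\|\le1/(2\Delta)$, and
add the function $g:=(1-y^*)^+$ to the family. The new sum $f+g$ is real-valued
and coercive, and $f+g\ge1/2$ by \eqref{radii}. But $\inf(f_J+g)=0$ for every $J$,
so (Z) fails.

$[(ii)\Longrightarrow(iii)]$ By Example \ref{exorl}, $X$ contains no complemented
copy of $\ell_1$. Let $x^*\in\inte\dom f^*$, and take $x_i^*,c_i$ from Lemma
\ref{dec}. The family $(f_i-x_i^*-c_i)_{i\in I}$ is admissible. Its sum
$f-x^*+f^*(x^*)$ is real-valued, and it is coercive by (C2). By $(ii)$,
$f_J-\sum_{i\in J}x_i^*$ is coercive for some $J$. Now apply Lemma \ref{int}.

$[(iii)\Longrightarrow(i)]$ follows from (C2).
\end{proof}

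\begin{example}\label{exlp}
Let $e_m$ denote the unit vectors, and let $u(x):=\sum_{k\ge1}2^{-k}x_k$, so that
$|u(x)|\le\|x\|$ on $\ell_p$ and on $c_0$.

On $\ell_p$, $1<p<\infty$, take $f_0:=|1-u|^p$ and $f_k(x):=|x_k|^p$ for $k\ge1$,
as in \eqref{LS}. Considering separately $\|x\|\le1/2$ and $\|x\|>1/2$, we get
$f\ge2^{-p}$. However, $f_J(2^me_m)=0$ for $m>\max J$.

On $c_0$, take $f_0:=|2-u|$ and $f_k(x):=((|x_k|-1)^+)^2$. Considering separately
$\|x\|\le3/2$ and $\|x\|>3/2$, we get $f\ge1/4$. However, $f_J(2^{m+1}e_m)=0$ for
$m>\max J$.

In both cases $f$ is real-valued and supercoercive, and the gap is positive.
\end{example}

We can now prove the result announced in the introduction.

\begin{theorem}[Zero duality gap without qualification]\label{main}
For a Banach space $X$, the following conditions are equivalent:\\
$(i)$ $X$ contains no copy of $c_0$ and no copy of $\ell_p$, $1\le p<\infty$.\\
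$(ii)$ Every closed subspace of $X$ has property {\rm(Z)}.\\
$(iii)$ On every closed subspace of $X$, each admissible family with real-valued
sum $f$ has zero duality gap at every point of $\inte\dom f^*$.\\
$(iv)$ On every closed subspace of $X$, each admissible family with real-valued
supercoercive sum has stable zero duality gap.
\end{theorem}

\begin{proof}
$[(i)\Longrightarrow(ii)]$ Suppose that a closed subspace $Y$ fails (Z). By
Theorem \ref{crit}, some admissible family on $Y$ satisfies \eqref{bad}. Since $Y$
contains no copy of $\ell_1$, Proposition \ref{orlicz} gives a copy of some $h_M$
in $Y$. By (B3), this contradicts $(i)$.

$[(ii)\Longrightarrow(iii)]$ follows from Theorem \ref{crit}.

$[(iii)\Longrightarrow(iv)]$ If $f$ is supercoercive, then $f^*$ is finite
everywhere by (C2).

$[(iv)\Longrightarrow(i)]$ Examples \ref{exl1} and \ref{exlp} give families with
real-valued supercoercive sum and positive gap on $\ell_1$, on $\ell_p$ for
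$1<p<\infty$, and on $c_0$. An isomorphism carries them to any copy of these
spaces.
\end{proof}

In particular, on the spaces of \cite{Ts} and \cite{FJ}, all the equivalent
conditions of \cite[Theorems 4.2 and 7.1]{DGV1} hold automatically for admissible
families with real-valued supercoercive sum.

Lemma \ref{null} yields a second class of spaces with property (Z). Recall that
$X$ has the \emph{DP$^*$ property} if $\la z_n^*,d_n\ra\to0$ whenever $(d_n)$ is
weakly null and $(z_n^*)$ is weak$^*$ null.

\begin{corollary}\label{CK}
$(a)$ A Banach space with the DP$^*$ property and no complemented copy of $\ell_1$
has property {\rm(Z)}.\\
$(b)$ For a compact Hausdorff space $K$, the space $C(K)$ has property {\rm(Z)} if
and only if it contains no complemented copy of $c_0$. In particular,
$\ell_\infty$ and $L_\infty[0,1]$ have property {\rm(Z)}.
\end{corollary}

\begin{proof}
$(a)$ By Lemma \ref{null}, no admissible family satisfies \eqref{bad}. Apply
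Theorem \ref{crit}.

$(b)$ Necessity follows from Example \ref{exorl} and Theorem \ref{crit}. A space
$C(K)$ without complemented copies of $c_0$ is a Grothendieck space \cite{Ce},
that is, weak$^*$ null sequences in its dual are weakly null. It also has the
Dunford--Pettis property \cite{Gr}, and these two properties imply DP$^*$.
Complemented subspaces of a Grothendieck space are Grothendieck spaces, and
$\ell_1$ is not one. So $(a)$ applies. Finally, $\ell_\infty$ and $L_\infty[0,1]$
are Grothendieck spaces of the form $C(K)$ \cite{Gr}.
\end{proof}

\begin{remark}
The example of $\ell_\infty$ shows that (Z) does not pass to subspaces. Nor is the
absence of \emph{complemented} copies of $c_0$ and of all $\ell_p$ sufficient for
(Z). Some spaces $h_M$ have no such copies \cite[Section 4.c]{LT}, and they fail
(Z) by Example \ref{exorl} and Theorem \ref{crit}.
\end{remark}

\begin{remark}
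In no space $X\ne\{0\}$ does Theorem \ref{crit}$(iii)$ extend to all of
$\dom f^*$. For $f_k:=2^{-k}\|\cdot\|$, $k\ge1$, and $\|x^*\|=1$, we have
$f^*(x^*)=0$ and $\varphi(x^*)=+\infty$. Dual attainment cannot be added either,
as $f_k:=2^{-k}(1+\|\cdot\|^2)$ shows.
\end{remark}

\section{Duality without coercivity or real-valuedness}

We now establish the other four entries of the table. In each of the following
examples the family is admissible, $\inf f=1$, and every $f_J$ vanishes somewhere.
So the duality gap is $1$.

\begin{example}\label{exa}
Let $X$ be non-reflexive and $\|y^*\|=1$. The closed convex set
$S:=\{x:\la y^*,x\ra=1,\ \|x\|\le2\}$ contains a translate of a ball of
$\ker y^*$, so it is not weakly compact. By \v{S}mulian's theorem
\cite[Theorem V.6.2]{DS}, there is a decreasing sequence of non-empty closed
convex sets $K_n\subset S$ with empty intersection. The bounded closed convex sets
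$C_n:=[0,1]K_n$ then decrease to $\{0\}$. Take $f_0:=(1-y^*)^+$ and
$f_n:=\dist(\cdot,C_n)$ for $n\ge1$. Here $f_1$ is coercive, $\dom f=\{0\}$, and
$f_J$ vanishes on $K_m$ for $m>\max J$.
\end{example}

\begin{example}\label{exb}
Let $\dim X=\infty$, and let $H$ be the kernel of a discontinuous linear form on
$X^*$. Choose $y^*\notin H$ with $\|y^*\|=1$. Take the function $|2-y^*|$ together
with the functions $(|\la h,\cdot\ra|-\|h\|)^+$, $h\in H$. Since $H$ is a dense
subspace, the latter add up to the indicator function of the closed unit ball, so
$f$ is coercive. As $y^*\notin H$, any finitely many members of $H$ have a common
zero $x$ with $\la y^*,x\ra=2$.
\end{example}

\begin{example}\label{exc}
Let $\dim X=\infty$, and let $u_0^*,u_1^*,\dots$ be linearly independent with
$\sum_k\|u_k^*\|<\infty$. Take $f_0:=|1-u_0^*|$ and $f_k:=|u_{k-1}^*-u_k^*|$ for
$k\ge1$. The sum is Lipschitz, and $f\ge1=f(0)$ by telescoping. The function $f_J$
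vanishes at any $x$ with $\la u_k^*,x\ra=1$ for all $k\le\max J$.
\end{example}

\begin{example}\label{exd}
This example follows the usual pattern of gaps in linear semi-infinite
programming. Let $u^*,v^*$ be linearly independent. Take $f_0:=(1-u^*)^+$ and
$f_k:=(u^*-2^{-k}v^*)^+$ for $k\ge1$. Then $\dom f=[u^*\le0]$, while $f_J$
vanishes where $u^*=1$ and $v^*=2^{\max J}$.
\end{example}

\begin{theorem}[Zero duality gap under weaker assumptions]\label{rest}
Let $X$ be a Banach space.\\
$(a)$ All admissible families with a coercive partial sum have zero duality gap if
and only if $X$ is reflexive.\\
$(b)$ All admissible families with coercive sum have zero duality gap if and only
if $\dim X<\infty$.\\
$(c)$ All admissible families with real-valued sum have zero duality gap if and
only if $\dim X<\infty$.\\
$(d)$ All admissible families have zero duality gap if and only if $\dim X\le1$.
\end{theorem}

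\begin{proof}
Necessity follows from Examples \ref{exa}--\ref{exd}, respectively. We prove
sufficiency.

$(a)$ Let $f_{J_0}$ be coercive and $c<\inf f$. The sets $[f_J\le c]$,
$J\supset J_0$, form a decreasing net of weakly compact sets with empty
intersection. One of them is empty, so $\inf f_J\ge c$ for some $J$.

$(b)$ Take $x_0\in\dom f$, a number $c>f(x_0)$, and a sphere centred at $x_0$ on
which $f>c$. By compactness, some $f_J$ exceeds $c$ on this sphere. Then
$[f_J\le c]$ is bounded, so $f_J$ is coercive and $(a)$ applies.

$(c)$ and $(d)$ We use induction on $\dim X$, the case $X=\{0\}$ being trivial. By
$(b)$ we may assume that $f$ is not coercive. Then some level set of $f$ contains
a half-line, with direction $d\ne0$ say. Each $f_i$ is bounded above on this
half-line, so $t\mapsto f_i(x+td)$ is non-increasing for every $x$. The functions
\[
g_i(x):=\lim_{t\to+\infty}f_i(x+td)
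\]
are convex, satisfy $0\le g_i\le f_i$, and can be regarded as functions on
$X/\R d$. In both cases $(c)$ and $(d)$, every line $x+\R d$ meets $\dom f$.
Dominated convergence therefore gives
\[
g(x):=\sum_{i\in I}g_i(x)=\lim_{t\to+\infty}f(x+td)\in[\inf f,+\infty[ .
\]
By the induction hypothesis for $(c)$,
$\sup_J\inf f_J\ge\sup_J\inf g_J=\inf g\ge\inf f$.
\end{proof}

\section{Duality for the robust sum of functions bounded below}

Finally, we drop non-negativity. Let $X\ne\{0\}$, let the $f_i:X\to\R$ be
continuous, convex and bounded below, and let their robust sum $f$ be finite
somewhere. By \cite[Lemma 2.2]{DGV1}, the family $(f_i^+)$ is admissible with sum
$f^+$. It thus has zero duality gap if, for instance, $X$ has property (Z) and $f$
is real-valued and coercive, or if $\dim X<\infty$ and $f$ is real-valued. Put
\[
\rho_i:=(\inf f_i)^-,\qquad
\Sigma:=\sup\Big\{\sum_{i\in J}\rho_i:\ J\in\FI,\
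\operatorname{card}J\le\dim X\Big\}.
\]

\begin{theorem}[Sharp bound for the duality gap]\label{sign}
$(a)$ If $(f_i^+)$ has zero duality gap, then
$\inf(\mathrm{RP})\le\sup(\mathrm{RD})+\Sigma$.\\
$(b)$ Let $n\le\dim X$ be a positive integer, $r_1,\dots,r_n\ge0$ and $0<\eta<1$.
There is a family as above, with real-valued robust sum and a coercive member, for
which $\rho_k=r_k$ for $1\le k\le n$, all other $\rho_i$ are $0$, the family
$(f_i^+)$ has zero duality gap, and
$\inf(\mathrm{RP})\ge\sup(\mathrm{RD})+(1-\eta)\Sigma$.
\end{theorem}

\begin{proof}
$(a)$ Taking a singleton in \eqref{value} gives $\sup(\mathrm{RD})\ge-\Sigma$. So
we may assume that $\inf f>0$. Let $0<c<\inf f$, and choose $J$ with
$\sum_{i\in J}f_i^+\ge c$. If $\dim X=\infty$, then $f_i\ge f_i^+-\rho_i$ gives
$f_J\ge c-\Sigma$, as required.

Let $\dim X=n$. We have
$\sum_{i\in J}f_i^+=\max_{\lambda\in[0,1]^J}\sum_{i\in J}\lambda_if_i$, so the
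minimax theorem gives $\lambda\in[0,1]^J$ with $\sum_i\lambda_if_i\ge c$. Remove
from $J$ the indices with $\lambda_i=0$; some remain because $c>0$. By (C3), there
are affine functions $a_i\le f_i$ with $\sum_i\lambda_ia_i=c$.

The set of $\mu\in[0,1]^J$ for which $\sum_i\mu_ia_i$ is constant is a polytope,
cut out of the cube by $n$ linear equations. Let $\mu$ be a vertex at which this
constant is largest. The constant is at least $c$, so $L:=\{i:\mu_i>0\}$ is
non-empty. At most $n$ coordinates of $\mu$ lie in $]0,1[$. Adding the
inequalities $f_i\ge\mu_ia_i-(1-\mu_i)\rho_i$ over $i\in L$, we get
$f_L\ge c-\Sigma$.

$(b)$ Take a biorthogonal system $(e_k,e_k^*)_{k=1}^n$, and write
$x_k:=\la e_k^*,x\ra$ and $B:=\sum_k[-1,1]e_k$. Define
\begin{align*}
f_0(x)&:=\dist(x,B)+\sum_{k=1}^nr_k(1+x_k)^+,\\
f_k(x)&:=r_k\max\{-x_k/\eta,\,-1\}\qquad(1\le k\le n),
\end{align*}
and $f_k:=0$ for $k>n$. The function $f_0$ is coercive. Only finitely many members
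are non-zero, so $(f_i^+)$ has zero duality gap. Since $(1+t)^++t^-/\eta\ge1$ for
all $t$, we have $f\ge\sum_kr_k=\Sigma$.

Given $J$, let $x\in B$ have $x_k=\eta$ if $k\in J$ and $x_k=-1$ otherwise. With
$J':=J\cap\{1,\dots,n\}$,
\[
f_J(x)\le f_0(x)-\sum_{k\in J'}r_k=\eta\sum_{k\in J'}r_k\le\eta\Sigma .
\]
Hence $\sup(\mathrm{RD})\le\eta\Sigma$.
\end{proof}

\end{document}
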